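# Mixing Complexity and Learning from Reshuffled Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory lower bounds for mixing classes assume that every example is fresh, or that every pass presents the examples in the same order. Neural networks are usually trained on one set of examples that is reshuffled in every epoch. We prove a nearly quadratic memory lower bound that holds for *every* data-independent order.

Let $\mathcal H$ be a class closed under addition modulo 2, such as the parities, and let $n$ be the logarithm of its mixing complexity. Suppose a learner has $2^{n^{o(1)}}$ examples and sees each of them $o(\log^2 n)$ times. Then it needs $n^{2-o(1)}$ bits of memory, even to tell true labels from random ones. The proof is an induction on the size of the training set, driven by a lower bound for matrix rank in multiparty communication.

## 1 Introduction

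Moshkovitz and Tishby (2017) proposed studying neural networks as bounded-memory learners. Mixing classes cannot be learned with little memory (Raz, 2016; 2017; Moshkovitz and Moshkovitz, 2017), so they should be hard for stochastic gradient descent (SGD) on small networks. The authors also identified a gap in this argument. The lower bounds draw a new example at every step, whereas practical training, including the experiments of Zhang et al. (2017), returns to the same examples many times. They asked whether the bounds survive.

Much has since been learned about a single pass (Garg et al., 2018), most recently about noisy labels and quantum memory (arXiv:2612.49123; arXiv:2612.45339). For two passes, Garg et al. (2019) showed that parities on $n$ bits require $\Omega(n^{1.5})$ memory or $2^{\Omega(\sqrt n)}$ examples. Lyu et al. (2023) obtained $\Omega(n^2)$ memory or $2^{\Omega(n)}$ examples for any constant number of passes. In both works all passes have the same order, so a prefix of the stream is the same set of examples each time. One reshuffle destroys this structure.

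Sampling with replacement was studied by Raz and Zhan (2020) and Dinur (2024), whose bounds concern computing Boolean functions of high sensitivity or influence. The SGD lower bounds of Barzilai and Shamir (2026) use fresh examples. To our knowledge, no superlinear memory bound was known for learning parities from, say, $n^3$ examples in two independently shuffled epochs.

In this paper we allow the examples to arrive in any order that is independent of the data. Suppose there are $m$ examples and each appears at most $q$ times. For a class closed under addition modulo 2, we show that learning requires about

$$\frac{\log^2 MC(\mathcal H)}{2^{O(\sqrt q)}\,\log^2 m}$$

bits, where $MC$ is the mixing complexity. Theorem 4 gives the exact range. The result covers reshuffling, sampling with replacement, and orders designed in advance to help the learner.

For parities on $n$ bits, the bound is $n^{2-o(1)}$ when $m=2^{n^{o(1)}}$ and $q=o(\log^2n)$. Some limit on $q$ is necessary. An epoch in any order can compute a matrix–vector product, so the algorithm of Wiedemann (1986) learns parities with $\tilde O(n)$ bits in $\tilde O(n)$ epochs. Moreover, our learners are oblivious branching programs. As far as we know, no explicit decision problem has been proved hard for these beyond the squared-logarithmic number of reads reached by Babai et al. (1992).

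The proof does not track the learner's posterior, and it uses no earlier lower bound for learning. Assume that true and random labels are indistinguishable on all somewhat smaller training sets. We use this assumption to hide different subspaces in different parts of the training set. The learner must then behave as if their *sum* had been hidden everywhere. A successful learner would therefore let several players determine the dimension of that sum with little communication, and we prove that they cannot.

### 1.1 Paper overview

Section 2 defines the model, and Section 3 explains how SGD fits it. Section 4 states the main theorem and its consequences. Sections 5–7 develop three tools: hiding subspaces, dividing a schedule among players, and the communication bound. Section 8 combines them. Section 9 lists what remains open.

## 2 Preliminaries

We write $\mathbb F$ for the field with two elements and $\log$ for the logarithm in base 2.

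### 2.1 Mixing Complexity

Let $\mathcal H$ be a class of functions from a finite set $\mathcal X$ to $\mathbb F$. For $\mathcal H'\subseteq\mathcal H$ and $\mathcal X'\subseteq\mathcal X$, let $e(\mathcal H',\mathcal X')$ count the pairs $(h,x)\in\mathcal H'\times\mathcal X'$ with $h(x)=1$.

**Definition 1** (mixing complexity; Moshkovitz and Tishby, 2017). Let $d_{\min}$ be the least number such that, for all $\mathcal H'$ and $\mathcal X'$,

$$\Big|e(\mathcal H',\mathcal X')-\tfrac12|\mathcal H'||\mathcal X'|\Big|\le d_{\min}\sqrt{|\mathcal H'||\mathcal X'|}.$$

Then $MC(\mathcal H)=\sqrt{|\mathcal H||\mathcal X|}/d_{\min}$. The class is *mixing* if $MC(\mathcal H)=\Omega(\sqrt{|\mathcal H|})$.

We call a class *linear* if it is closed under pointwise addition in $\mathbb F$. Its members need not be linear functions of $x$. The parities $x\mapsto\langle h,x\rangle$ on $\mathbb F^n$ form a linear class, which is mixing by Lindsey's Lemma.

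### 2.2 Bounded-Memory Learning with Repeated Examples

A training set consists of $m$ examples $(x_i,y_i)$, with the $x_i$ independent and uniform in $\mathcal X$. We compare two experiments:

- **True labels:** $h\in\mathcal H$ is uniform, and $y_i=h(x_i)$ for all $i$.
- **Random labels:** the $y_i$ are independent uniform bits.

**Definition 2** (schedule). A *schedule* is a sequence $\sigma=(i_1,\dots,i_T)$ of indices in $[m]$. It has *load* $q$ if no index occurs more than $q$ times.

**Definition 3** (algorithm). An *$S$-bit algorithm* with schedule $\sigma$ has at most $2^S$ states and a random seed that is independent of the data. At step $t$, its next state is an arbitrary function of $t$, the seed, the current state and example $i_t$. Its output is a function of the seed and the last state.

Neither computation nor the length of the seed is restricted. A random schedule that is independent of the data is handled by conditioning on it. In particular, the algorithm may know the entire schedule in advance.

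## 3 Neural Networks and Repeated Examples

In this section we place finite-precision SGD in this model. Its state consists of the weights, the buffers of the optimizer, and an accumulator for the per-example gradients of the current minibatch. The initialization and the dropout masks belong to the seed. The architecture, loss and step sizes only affect the transition functions, which are arbitrary.

Training for $q_0$ epochs with reshuffling gives load $q_0$. Suppose instead that $q_0m$ indices are drawn with replacement. For every $q\ge 6q_0$, the Chernoff and union bounds give

$$\Pr[\text{some index occurs more than }q\text{ times}]\le m2^{-q}.\tag{1}$$

## 4 Unlearnability with Repeated Examples

In this section we state the main result and derive its consequences.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $\mathcal H$ be a linear class with $n=\lfloor\log MC(\mathcal H)\rfloor\ge2$. Let $m\ge2$ and $q\ge1$, and suppose that*

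$$n\log n\ \le\ S\ \le\ \frac{n^2}{2^{K\sqrt q}\,\log^2 m}.\tag{2}$$

*For every schedule of load $q$ and every $S$-bit algorithm, the distributions of the output under true and random labels are within total variation distance $2^{1-\sqrt S}$.*

An algorithm with fewer than $S$ bits is also an $S$-bit algorithm, so the left inequality in (2) does not exclude smaller memories.

**Corollary 5.** *Suppose (2) holds with $m+1$ in place of $m$. Then the predictor returned by any $S$-bit algorithm of load $q$ has expected test error at least $\frac12-2^{1-\sqrt S}$. Consequently, if $q=o(\log^2n)$, then:*

1. *learning from $2^{n^{o(1)}}$ examples requires $n^{2-o(1)}$ bits;*
2. *for fixed $\epsilon\in(0,1)$, learning with $n^{2-\epsilon}$ bits requires $2^{n^{\epsilon/2-o(1)}}$ examples.*

*Proof.* Append one new example to the schedule, and accept if the predictor labels it correctly. With random labels the acceptance probability is exactly $1/2$. Apply Theorem 4. The two consequences follow from (2), since $2^{K\sqrt q}=n^{o(1)}$. ∎

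For a mixing linear class, $n=\Theta(\log|\mathcal H|)$. The memory needed to find a hypothesis is thus almost the square of the memory needed to store it.

### 4.1 Neural Networks and the Randomization Test

A parity on $n$ bits is computed by a network with $O(n)$ parameters: one linear unit counts the relevant ones, and $O(n)$ ReLU units compute the parity of the count. The next corollary shows that training needs far more space than this. It also describes the outcome of the random-label experiment of Zhang et al. (2017) on this class.

**Corollary 6.** *Fix $\epsilon\in(0,1)$. Train any network by SGD, with a state of at most $n^{2-\epsilon}$ bits, on $\mathrm{poly}(n)$ examples of a uniformly random parity on $n$ bits. Use $o(\log^2n)$ epochs, with reshuffling or with replacement. Then the expected test error is at least $\frac12-n^{-\omega(1)}$. Replacing the labels by random bits changes the joint distribution of the final weights and the training error by $n^{-\omega(1)}$ in total variation.*

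*Proof.* Here $\log MC=\Theta(n)$. For $q_0$ epochs, apply (1) with $q=\lceil6q_0+\log^{3/2}n\rceil$. The training error can be computed with one additional epoch and a counter of $O(\log n)$ bits. Now apply Theorem 4 and Corollary 5. ∎

## 5 Hiding Subspaces in the Training Set

In this section we show how hardness on smaller training sets constrains an algorithm on a larger one. Until Section 8.2 we consider only parities. Fix $S$ and a schedule $\sigma$ of load $q$.

For $U\subseteq[m]$, a *$U$-test* is an $S$-bit algorithm with schedule $\sigma$ that accepts or rejects, and that ignores the example whenever $i_t\notin U$. Because the seed is free and the schedule is fixed, two operations cost no memory:

- We may pass each example through a map that depends on its index and on the seed.
- We may generate the examples indexed by a set $A$ from the seed. This gives a $(U\setminus A)$-test.

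Let $\Delta(U,n)$ be the largest difference between the acceptance probabilities of a $U$-test under true and random labels, for parities on $n$ bits. Linearly independent examples have independent uniform labels, so

$$\Delta(U,n)\le2^{|U|-n}.\tag{3}$$

It is convenient to treat a labeled example as a single vector. For a $U$-test $\mathcal A$ on vectors in $\mathbb F^N$, let $\phi_j(\mathcal A)$ be its acceptance probability when the examples are drawn independently and uniformly from one uniformly random subspace of codimension $j$.

**Claim 7.** $\Delta(U,N-1)\le4\max_{\mathcal A}|\phi_0(\mathcal A)-\phi_1(\mathcal A)|$.

*Proof.* Write the random hyperplane as $\theta^\perp$, with $\theta$ uniform and nonzero. With probability $\lambda\ge1/2$, its last coordinate $\theta_N$ is 1. Conditioned on this event, we have exactly the experiment with true labels.

Given $\mathcal A$, let $\mathcal A'$ replace the last coordinate of each example by an independent seed bit and then run $\mathcal A$. If $\theta_N=0$, this does not change the distribution of the examples. If $\theta_N=1$, it makes them uniform. Hence

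$$\phi_1(\mathcal A)-\phi_1(\mathcal A')=\lambda\big(\Pr[\mathcal A\text{ accepts true labels}]-\phi_0(\mathcal A)\big).$$

Since $\phi_0(\mathcal A')=\phi_0(\mathcal A)$, the absolute value of the left side is at most twice the maximum in the claim. ∎

Raz (2016) observed that $(x,\langle h,x\rangle+c)$ encrypts the bit $c$ against an adversary with bounded memory. Guan and Zhandry (2019) exploited the linearity of this scheme. We use it to encrypt random elements of subspaces.

Fix sets $A_1,\dots,A_r\subseteq U$, not necessarily disjoint, and matrices $B_p\in\mathbb F^{D\times s_p}$. For $i\in U$, define

$$z_i=G\Big(x_i,\ Wx_i+\sum_{p:\,i\in A_p}B_p\,\xi_{i,p}\Big)\in\mathbb F^{n+D}.\tag{4}$$

Here $G\in GL_{n+D}(\mathbb F)$, $W\in\mathbb F^{D\times n}$, $x_i\in\mathbb F^n$ and $\xi_{i,p}\in\mathbb F^{s_p}$ are independent and uniform. Note that $z_i$ depends on $B_p$ only if $i\in A_p$.

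**Claim 8.** *Let $E\subseteq\mathbb F^D$ be the sum of the column spaces of $B_1,\dots,B_r$, and let $j$ be its codimension. Every $U$-test $\mathcal A$ satisfies*

$$\big|\Pr[\mathcal A\text{ accepts the examples (4)}]-\phi_j(\mathcal A)\big|\le\sum_{p=1}^r s_p\,\Delta(U\setminus A_p,n).$$

*Proof.* Replace $A_1,\dots,A_r$ by $U$, one at a time. After the last replacement, conditioned on $W$ and $G$, the examples are independent and uniform in

$$G\{(x,Wx+v):x\in\mathbb F^n,\ v\in E\}.$$

This is a uniformly random subspace of codimension $j$, so the acceptance probability is $\phi_j(\mathcal A)$.

It remains to bound the effect of replacing one set $A_p$. Write $W=W_0+B_pJ$, where $W_0\in\mathbb F^{D\times n}$ and $J\in\mathbb F^{s_p\times n}$ are independent and uniform. This preserves the distribution of $W$. Put $G$, $W_0$ and all $\xi_{i,p'}$ with $p'\ne p$ in the seed. Both before and after the replacement,

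$$z_i=G(x_i,\ W_0x_i+o_i+B_pu_i),$$

where $o_i$ is determined by the seed. If the term $\xi_{i,p}$ is absent, then $u_i=Jx_i$. If it is present, then $u_i=Jx_i+\xi_{i,p}$, which is uniform and independent of $J$, of the $x$'s and of the other $u$'s.

Thus the pairs $(x_i,u_i)$ with $i\in A_p$ can also be put in the seed. What remains is a $(U\setminus A_p)$-test that receives the pairs $(x_i,Jx_i)$ before the replacement and uniform pairs after it.

Change the $s_p$ coordinates of the vectors $Jx_i$ to uniform bits, one coordinate at a time. At each stage, put in the seed the bits already changed and the rows of $J$ not yet reached. Each stage is then the parity problem on $U\setminus A_p$, and it changes the acceptance probability by at most $\Delta(U\setminus A_p,n)$. ∎

## 6 Dividing a Schedule among Players

In this section we choose the sets $A_p$. We divide time among $r$ players so that each player misses a noticeable fraction of the examples. This is a standard step for branching programs (Babai et al., 1992; Beame et al., 2001), and we prove the version that we need. For $r\ge2$, put

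$$\beta=(1-1/r)^q,\qquad L=17q^2r/\beta.$$

**Claim 9.** *Suppose $|U|\ge8qr/\beta$. The steps of $\sigma$ can be cut into at most $L$ intervals, each assigned to one of $r$ players, so that for every player $p$ the set*

$$A_p=\{i\in U:\ i\text{ occurs in no interval of player }p\}$$

*has size at least $\beta|U|/2$.*

*Proof.* Let $b=\lfloor\beta|U|/(8qr)\rfloor$, so that $b\ge\beta|U|/(16qr)$. Cut the schedule into intervals that each contain at most $b$ occurrences of indices from $U$. At most $q|U|/b+1\le L$ intervals are needed. Assign them to players independently and uniformly.

An index occurs in at most $q$ intervals, so $\mathbb E|A_p|\ge\beta|U|$. The events $i\in A_p$ and $i'\in A_p$ are independent unless $i$ and $i'$ share an interval. Each index shares an interval with at most $qb$ indices of $U$, counting itself. Therefore $\operatorname{Var}|A_p|\le qb\,\mathbb E|A_p|$, and Chebyshev's inequality gives

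$$\Pr\big[|A_p|<\beta|U|/2\big]\le\frac{4qb}{\beta|U|}\le\frac1{2r}.$$

A union bound over the players completes the proof. ∎

## 7 Hardness of Summing Subspaces

With these sets $A_p$, player $p$ can run its intervals on the examples (4) without knowing $B_p$. In this section we show that such players need much communication to find the codimension of $E$, although each of them knows all the other matrices.

For two players, quadratic bounds for rank are due to Sun and Wang (2012) and Li et al. (2014). Sherstov and Storozhenko (2024) proved them for exponentially small advantage. We need that strength for $r$ players. We obtain it by combining discrepancy with a bound on polynomials, in the spirit of Shi and Zhu (2009).

### 7.1 From Matrix Products to Subspaces

Let $k\ge2$ be even, and set

$$w=5\cdot2^rk,\qquad D=(r-1)w+k.$$

The input $X=(X_1,\dots,X_r)$ consists of matrices $X_1\in\mathbb F^{w\times2k}$, $X_2,\dots,X_{r-1}\in\mathbb F^{w\times w}$ and $X_r\in\mathbb F^{k\times w}$. Write

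$$M=X_r\cdots X_1\in\mathbb F^{k\times2k}.$$

Split $\mathbb F^D$ into $r-1$ blocks of length $w$ and a last block of length $k$. Define $B_p$, which depends only on $X_p$, as follows:

- For $u\in\mathbb F^{2k}$, the vector $B_1u$ has $X_1u$ in block 1.
- For $p\ge2$ and $v\in\mathbb F^w$, the vector $B_pv$ has $v$ in block $p-1$ and $X_pv$ in block $p$.

All other blocks are zero. The total number of columns is $\sum_ps_p=D+k\le2D$.

The map $\pi(v_1,\dots,v_r)=\sum_pX_r\cdots X_{p+1}v_p$ is onto $\mathbb F^k$. It vanishes on the columns of $B_2,\dots,B_r$. These $(r-1)w$ columns are linearly independent, by their triangular form, so they span $\ker\pi$. Since $\pi B_1=M$, we obtain

$$\operatorname{codim}E=k-\operatorname{rank}M.\tag{5}$$

### 7.2 The Communication Bound

A *cylinder intersection* is a function $c(X)=\prod_pc_p(X)$, where $c_p$ takes values in $\{0,1\}$ and does not depend on $X_p$. A function with values in $[0,1]$ has *cost at most $C$* if it is a convex combination of sums of at most $2^C$ cylinder intersections.

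We use the following inequality, which comes from $r$ applications of Cauchy–Schwarz (Babai et al., 1992; see also Raz, 2000). For every cylinder intersection $c$ and every $\pm1$-valued function $f$,

$$\big|\mathbb E[c(X)f(X)]\big|^{2^r}\le\mathbb E\prod_{\alpha\in\{0,1\}^r}f(X_1^{\alpha_1},\dots,X_r^{\alpha_r}),\tag{6}$$

where $X$, $X^0$ and $X^1$ are independent and uniform.

For $Y\in\mathbb F^{k\times2k}$, let $\chi_Y(M)=(-1)^{\operatorname{tr}(Y^\top M)}$. We first show that cylinder intersections have little correlation with characters of high rank.

**Claim 10.** *For every cylinder intersection $c$ and every $s\ge1$,*

$$\sum_{\operatorname{rank}Y=s}\big|\mathbb E[c(X)\chi_Y(M)]\big|\le2^{-ks}.$$

*Proof.* Fix $Y$ of rank $s$, and apply (6) to $f=\chi_Y(M)$. The exponent is linear in each $X_p$, so the product in (6) equals $f(X^0+X^1)$. The right side is therefore $\mathbb E\chi_Y(M)$. Averaging over $X_r$ shows that this equals

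$$\Pr[X_{r-1}\cdots X_1Y^\top=0].$$

Each of $X_1,\dots,X_{r-1}$ is a uniform linear map into $\mathbb F^w$. To lower the dimension of a given space by $t$, such a map must vanish on some $t$-dimensional subspace of it. For a space of dimension at most $k$, this has probability at most $2^{kt}2^{-wt}$.

For the product to vanish, the successive losses in the dimension of the column space of $Y^\top$ must add up to $s$. There are at most $r^s$ ways to distribute them. Thus

$$\mathbb E\chi_Y(M)\le(r2^{k-w})^s\le2^{-4\cdot2^rks}.$$

By (6), each term of the sum is at most $2^{-4ks}$. A matrix of rank $s$ is a product of a $k\times s$ matrix and an $s\times2k$ matrix, so there are at most $2^{3ks}$ terms. ∎

The characters of low rank will contribute a polynomial in the size of a hidden subspace. Koiran et al. (2005) used such polynomials for Simon's problem. We need the fact that a polynomial bounded on a long geometric progression is nearly constant at its beginning.

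**Claim 11.** *Let $P$ be a real polynomial of degree at most $d$, where $d\ge1$. If $|P(2^j)|\le3$ for $j=d,\dots,2d$, then $|P(1)-P(2)|\le108\cdot2^{-d}$.*

*Proof.* The Lagrange polynomials for the nodes $2^d,\dots,2^{2d}$ satisfy

$$\ell_j(t)=\ell_j(0)\prod_{l\ne j}(1-t2^{-l}).$$

For $t\in\{1,2\}$, the product lies in $[1-4\cdot2^{-d},1]$. Since $\prod_{i\ge1}(1-2^{-i})>2/7$,

$$|\ell_j(0)|=\prod_{l\ne j}|1-2^{j-l}|^{-1}\le\frac72\prod_{i=1}^{j-d}\frac1{2^i-1}.$$

Hence $\sum_j|\ell_j(0)|\le\frac72(1+1+\frac13+\frac1{21}+\cdots)<9$. Interpolation gives $|P(1)-P(2)|\le3\cdot9\cdot4\cdot2^{-d}$. ∎

**Claim 12.** *Let $a(X)$ have cost at most $k^2/2$, and let $\phi_0,\phi_1\in[0,1]$. Suppose that, for $j\in\{0,1\}$, we have $|a(X)-\phi_j|\le\eta$ whenever $\operatorname{rank}M=k-j$. Then*

$$|\phi_0-\phi_1|\le2\eta+2^{7-k/2}.$$

*Proof.* Put $\hat a(Y)=\mathbb E[a(X)\chi_Y(M)]$ and $\omega(Z)=2^{2k^2}\Pr[M=Z]$. Fourier inversion gives, for every $Z\in\mathbb F^{k\times2k}$,

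$$\sum_Y\hat a(Y)\chi_Y(Z)=\omega(Z)\,\mathbb E[a(X)\mid M=Z].\tag{7}$$

Applying the same identity and Claim 10 to the constant function 1 shows that $|\omega(Z)-1|\le2^{1-k}$.

For $0\le j\le k$, define a distribution $\mu_j$ on matrices $Z$. Choose a uniform $j$-dimensional subspace $V\subseteq\mathbb F^k$, and draw the $2k$ columns independently and uniformly from $V^\perp$. Let $g(j)$ be the expectation of (7) under $\mu_j$. The right side shows that $0\le g(j)\le2$.

If $Y$ has rank $s$, then

$$\mathbb E_{Z\sim\mu_j}\chi_Y(Z)=\Pr[\text{all columns of }Y\text{ lie in }V]=\prod_{i=0}^{s-1}\frac{2^j-2^i}{2^k-2^i}.$$

This number lies in $[0,1]$, and it is a polynomial of degree $s$ in $2^j$. So the terms of rank at most $k/2$ contribute $P(2^j)$ to $g(j)$, for one polynomial $P$ of degree at most $k/2$. By Claim 10, the other terms contribute at most

$$2^{k^2/2}\sum_{s>k/2}2^{-ks}\le2^{1-k}$$

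in absolute value. Thus $|P(2^j)|\le3$ for $0\le j\le k$. Claim 11 with $d=k/2$ yields

$$|g(0)-g(1)|\le108\cdot2^{-k/2}+4\cdot2^{-k}.$$

Under $\mu_j$, the columns fail to span $V^\perp$ with probability at most $2^k2^{-2k}$. Together with the bound on $\omega$, this gives $|g(j)-\phi_j|\le\eta+3\cdot2^{-k}$ for $j\in\{0,1\}$. The triangle inequality completes the proof. ∎

## 8 Proof of the Main Theorem

### 8.1 Parities

The three tools combine into one step of an induction. By adding about $D$ dimensions, we can enlarge the training set by a fixed factor.

**Claim 13.** *Suppose $k^2\ge2LS$ and $|U|\ge8qr/\beta$. For every $n'\ge1$, there is a set $U'\subseteq U$ with $|U'|\le(1-\beta/2)|U|$ such that*

$$\Delta(U,n'+D-1)\le16D\,\Delta(U',n')+2^{9-k/2}.$$

*Proof.* Take the intervals and the sets $A_p$ from Claim 9. Let $U'$ be the set $U\setminus A_p$ with the largest value of $\Delta(\cdot,n')$.

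Fix a $U$-test $\mathcal A$ on $\mathbb F^{n'+D}$. Let $a(X)$ be its acceptance probability on the examples (4), built from the matrices $B_p$ of Section 7.1. By Claim 8 and (5), whenever $\operatorname{rank}M=k-j$,

$$|a(X)-\phi_j(\mathcal A)|\le\eta:=2D\,\Delta(U',n').$$

To bound the cost of $a$, fix the seed and all the random choices in (4). In an interval of player $p$, the test uses only examples outside $A_p$, and these do not depend on $X_p$. Hence the event that the test visits prescribed states at the ends of all the intervals is a cylinder intersection. Acceptance is a disjoint union of at most $2^{LS}$ such events. Averaging over the fixed choices shows that $a$ has cost at most $LS\le k^2/2$.

Claim 12 now gives $|\phi_0(\mathcal A)-\phi_1(\mathcal A)|\le4D\,\Delta(U',n')+2^{7-k/2}$. Apply Claim 7. ∎

**Claim 14.** *If (2) holds with a sufficiently large absolute constant $K$, then $\Delta([m],n)\le2^{-\sqrt S}$.*

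*Proof.* Take $r=\lceil\sqrt q\rceil+1$. Then $\beta\ge4^{-q/r}\ge4^{-\sqrt q}$, so $1/\beta$, $L$ and $r2^r$ are all $2^{O(\sqrt q)}$. Let $k$ be the least even integer with $k^2\ge2LS$, and let $\Lambda=\lceil2\ln m/\beta\rceil$.

Both $\Lambda D$ and $8qr/\beta+k$ are at most $2^{O(\sqrt q)}\sqrt S\log m$. For large $K$, condition (2) therefore implies

$$\Lambda D\le n/2,\qquad 8qr/\beta+k\le n/2.\tag{8}$$

It also implies $S\ge n\ge2^K$, so we may assume $n\ge9$ and $k\ge72$.

For $0\le t\le\Lambda$, put $n_t=n-(\Lambda-t)(D-1)\ge n/2$, and define

$$\delta_t=\max\big\{\Delta(U,n_t):\ U\subseteq[m],\ |U|\le(1-\beta/2)^{-t}\big\}.$$

If $|U|<8qr/\beta$, then (3) and (8) give $\Delta(U,n_t)\le2^{-k}$. For larger sets we use Claim 13. Thus

$$\delta_0\le2^{-k},\qquad\delta_t\le16D\,\delta_{t-1}+2^{9-k/2}.$$

Since $(1-\beta/2)^{-\Lambda}\ge m$, it follows that

$$\Delta([m],n)\le\delta_\Lambda\le(17D)^\Lambda\,2^{9-k/2}.$$

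Finally, $D\ge20k$, so (8) gives $\Lambda\le n/(40k)$ and $17D\le n^2$. Using $n\log n\le S\le k^2$, we get

$$\Lambda\log(17D)\le\frac{n\log n}{20k}\le\frac k8.$$

Also $9\le k/8$ and $k^2\ge16S$. Hence $\Delta([m],n)\le2^{-k/4}\le2^{-\sqrt S}$. ∎

### 8.2 Linear Classes

We now pass from parities to any linear class. Large mixing complexity forces the examples to have high entropy, and hashing then exposes a parity problem.

*Proof of Theorem 4.* Choose a basis $h_1,\dots,h_\nu$ of $\mathcal H$, and put $\psi(x)=(h_1(x),\dots,h_\nu(x))$. The hypotheses are the functions $x\mapsto\langle u,\psi(x)\rangle$ for $u\in\mathbb F^\nu$.

We bound the fibers of $\psi$ by the argument that Moshkovitz and Tishby (2017) used for sufficient partitions. Every hypothesis is constant on a fiber $\mathcal X'$, and at least half of the hypotheses take the same value there. Definition 1 gives $d_{\min}\ge\frac12\sqrt{|\mathcal X'||\mathcal H|/2}$. Therefore

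$$\frac{|\mathcal X'|}{|\mathcal X|}\le\frac8{MC(\mathcal H)^2}\le2^{3-2n}.$$

Let $R\in\mathbb F^{n\times\nu}$ be uniform. Averaged over $R$, the collision probability of $R\psi(x)$ is at most $2^{-n}+2^{3-2n}$. By Cauchy–Schwarz, as in the leftover hash lemma, its expected total variation distance from uniform is at most $\frac12\sqrt{2^{3-n}}=2^{(1-n)/2}$.

Every event concerning the output of the algorithm defines a test for $\mathcal H$. We turn it into a test for parities on $n$ bits. The seed contains:

- the matrix $R$ and a uniform vector $u_0\in\mathbb F^\nu$;
- for every index $i$ and every $b\in\mathbb F^n$, an independent uniform solution $x(i,b)$ of $R\psi(x)=b$, or an arbitrary point if there is none.

Whenever the parity example $(b_i,y_i)$ is presented, we pass on

$$\big(x_i,\ y_i+\langle u_0,\psi(x_i)\rangle\big),\qquad x_i=x(i,b_i).$$

The same example is produced at every repetition.

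Suppose for a moment that, given $R$, the $b_i$ were independent with the distribution of $R\psi(x)$. Then the $x_i$ would be independent and uniform. Labels $y_i=\langle v,b_i\rangle$ would become the labels of $u_0+R^\top v$, which is a uniform hypothesis independent of the $x_i$. Random labels would remain random.

Making the $b_i$ uniform changes each of the two experiments by at most $m2^{(1-n)/2}$. By Claim 14, the advantage of the original test is therefore at most

$$2^{-\sqrt S}+2m\,2^{(1-n)/2}.$$

For large $K$, condition (2) gives $\log m\le n/8$, $\sqrt S\le n/8$ and $n\ge6$. The second term is then at most $2^{-\sqrt S}$. ∎

## 9 Conclusions and Open Problems

We showed that, for linear classes, mixing complexity remains an obstacle to learning when examples are repeated in any data-independent order. This answers the question of Moshkovitz and Tishby (2017) for these classes, for up to $o(\log^2n)$ repetitions of each example.

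The theorem does not cover all mixing classes. Claim 8 uses the fact that hypotheses can be added, and we do not know a substitute for a random class. The theorem also does not cover schedules that depend on the data, such as prioritized replay.

Our bound loses a factor of $\log^2m$, because every step of the induction uses new dimensions. As a result, the sample bound in Corollary 5 is subexponential. It is open whether two reshuffled epochs require $\Omega(n^2)$ memory or $2^{\Omega(n)}$ examples, as two identical passes do.

Finally, the range between $\log^2n$ and $\tilde O(n)$ epochs remains open. Handling every schedule there would require new lower bounds for oblivious branching programs. A proof that exploits the randomness of the shuffles might avoid this obstacle.
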